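# A Note on the Number of Membership Tests for Submodular Function Minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

A submodular function on $n$ elements can be minimized by repeatedly testing whether the origin lies in the base polyhedron of an enlarged minor. Fujishige and Iwata (2002) use $O(n^2)$ membership tests. The binary search of Fujishige (2019) uses $O(\log M)$ tests for an integer-valued function bounded in absolute value by $M$. We show that $O(n\log n)$ tests and function evaluations suffice.

We also give lower bounds for deterministic algorithms that pay for both tests and evaluations and receive adversarially chosen violated sets. The order $n\log n$ is optimal when $\log M\ge n^{1+\varepsilon}$ for a fixed $\varepsilon>0$, and the order $\log M$ is optimal when $\log M\le n$. In the former range, $\Omega(n\sqrt{\log n})$ queries remain necessary if arbitrary points may be tested. If violated sets are withheld, the deterministic complexity is $\Theta(n+\min\{n\log n,\log M\})$.

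*Keywords:* Submodular function minimization, base polyhedra, membership oracle, query complexity
*2000 MSC:* 90C27, 52B40, 68Q17

## 1. Introduction

Suppose that a procedure decides whether the origin belongs to a given base polyhedron and, if it does not, returns a violated set. Fujishige and Iwata [7] reduced submodular function minimization (SFM) to $O(n^2)$ calls of such a procedure. Fujishige [6] built the procedure from Chubanov's LP algorithm. He also gave a binary search over enlargements that needs $O(\log M)$ calls when the function is integer-valued and known to be bounded by $M$. We know of no improvement on the resulting bound $O(\min\{n^2,\log M\})$, and of no lower bound.

This note asks how many calls are really needed. Function evaluations must be counted as well, since $O(n^2\log n)$ of them suffice without any call (Jiang [9]; Ene and Nguyen [4] in strongly polynomial time). For deterministic algorithms and fixed $\varepsilon>0$ we obtain the following bounds on the total number of queries.

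| Points tested | Violated set returned | $\log M\le n$ | $\log M\ge n^{1+\varepsilon}$ |
|---|---|---|---|
| the origin, as in [6] | yes | $\Theta(\log M)$ | $\Theta(n\log n)$ |
| arbitrary | no | $\Theta(n)$ | $\Theta(n\log n)$ |
| arbitrary | yes | $\Theta(\log M)$ | $\Omega(n\sqrt{\log n})$, $O(n\log n)$ |

We settle the second row for every $M$. In the third row we also find the exact order of dependence on the size of the minimizer when $\log M\le n$.

The closest earlier lower bound is due to Chakrabarty, Graur, Jiang, and Sidford [2]. They showed that deterministic SFM by evaluations alone needs $\Omega(n\log n)$ queries. We borrow their way of hiding one function inside another and their halving adversary. These do not suffice here, because one test can force the oracle to exhibit an improving set and thereby expose the hidden function. Our main task is to supply improving sets that expose nothing.

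## 2. Definitions and Preliminaries

Let $|V|=n$ and let $f:2^V\to\mathbb Z$ be submodular with $f(\emptyset)=0$. Its base polyhedron is
$$B(f)=\{x\in\mathbb R^V\mid x(V)=f(V),\ x(X)\le f(X)\ (\forall X\subseteq V)\},$$
where $x(X)=\sum_{v\in X}x(v)$. We refer to [5] for background. A bound $M\ge2$ on $|f|$ is assumed to be known.

Logarithms are to base 2. We write $[S,T]=\{X\mid S\subseteq X\subseteq T\}$, and $\chi(\cdot)$ for the indicator of a statement. A set $X$ *cuts* an arc $(u,v)$ if $u\in X$ and $v\notin X$. The cut function of a family of nonnegatively weighted arcs gives the total weight cut, and it is submodular.

For $S\subseteq T\subseteq V$, $x\in\mathbb R^V$, and $t\in\mathbb R$, the query $\mathrm{Test}(S,T,x,t)$ asks whether there is a set $X$ with
$$X\in[S,T],\qquad f(X)-x(X)<t. \tag{1}$$
Such a set is a *witness*. The test is *centered* if $x=\mathbf 0$.

Tests are membership problems in the following sense. For $S\subset T$ and $\alpha\ge0$ define a function $f'$ on the subsets of $T\setminus S$ by $f'(\emptyset)=f'(T\setminus S)=0$ and
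$$f'(Y)=f(S\cup Y)-\min\{f(S),f(T)\}+\alpha\qquad(\emptyset\ne Y\subset T\setminus S). \tag{2}$$
This is the $\alpha$-enlargement of a minor of $f$, preprocessed as in [6, Section 4] (see also [3]). It is submodular, since lowering the values at the bottom and the top preserves submodularity.

Put $t=\min\{f(S),f(T)\}-\alpha$. Then $\mathbf 0\notin B(f')$ if and only if $\mathrm{Test}(S,T,\mathbf 0,t)$ has a witness, and the violated sets correspond to the witnesses. If $t>\min\{f(S),f(T)\}$, then $S$ or $T$ is a witness. Hence, up to two evaluations, a centered test is the same as a call of the procedure Membership of [6] on an enlarged minor. A general test is such a call for $f-x$.

A *query* is a test or an evaluation of $f$. We consider three oracles, all of which answer evaluations.

- The *centered oracle* answers centered tests and returns a witness if there is one.
- The *separation oracle* does the same for all tests.
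- The *decision oracle* answers all tests, but only by yes or no.

An algorithm must be correct whichever witnesses are returned.

Denote by $Z^*$ the smallest minimizer of $f$. We need the following standard fact (cf. [7, 11]).

**Lemma 1.** *If $S\subseteq Z^*$ and $Y$ is the smallest minimizer of $f$ over $[S,T]$, then $Y\subseteq Z^*$.*

PROOF: We have $Y\cap Z^*\in[S,T]$ and $f(Y\cap Z^*)\le f(Y)+f(Z^*)-f(Y\cup Z^*)\le f(Y)$. $\square$

## 3. Submodular Function Minimization by Membership Tests

Our first algorithm finds the elements of $Z^*$ one at a time.

---
**Algorithm Prefix$(f)$**

**Input:** a submodular function $f$. **Output:** $Z^*$.

(0) Put $S\leftarrow\emptyset$.

(1) Write $V\setminus S=\{v_1,\dots,v_m\}$ and $T_i=S\cup\{v_1,\dots,v_i\}$. By binary search find the least $i$ such that $\mathrm{Test}(S,T_i,\mathbf 0,f(S))$ has a witness.

(2) If there is no such $i$, return $S$. Otherwise put $S\leftarrow S\cup\{v_i\}$ and go to (1).

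---

**Theorem 2.** *Algorithm Prefix returns $Z^*$ after at most $(|Z^*|+1)\lceil\log(n+1)\rceil$ centered tests and $|Z^*|+1$ evaluations. It uses no witnesses and is also valid for real-valued $f$.*

PROOF: Suppose that $S\subseteq Z^*$ and that Step (1) finds $i$. The smallest minimizer $Y$ over $[S,T_i]$ satisfies $f(Y)<f(S)$. By the choice of $i$ it is not contained in $T_{i-1}$, where $T_0=S$. Hence $v_i\in Y\subseteq Z^*$ by Lemma 1. If no $i$ is found, then $f(S)\le f(Z^*)$, so $S=Z^*$. Each search has at most $n+1$ possible outcomes. $\square$

The separation oracle allows us to search over scales instead of elements. The next algorithm penalizes long steps, as does the geometric scaling of Schulz and Weismantel [10]. For $S\subset Z^*$ define
$$\rho(S)=\max\left\{\frac{f(S)-f(X)}{|X\setminus S|}\ \middle|\ S\subset X\subseteq V\right\}.$$
Then $\rho(S)>\lambda$ if and only if $\mathrm{Test}(S,V,-\lambda\mathbf 1,f(S)+\lambda|S|)$ has a witness.

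---
**Algorithm Ratio$(f)$**

**Input:** an integer-valued submodular function $f$. **Output:** $Z^*$.

(0) Put $S\leftarrow\emptyset$ and $e\leftarrow0$.

(1) If $\mathrm{Test}(S,V,\mathbf 0,f(S))$ has no witness, return $S$.

(2) By doubling search [1] from the previous $e$, find the integer $e$ with $2^e<\rho(S)\le2^{e+1}$. Put $\lambda=2^e$, let $X$ be the witness for $\rho(S)>\lambda$, and put $m=|X\setminus S|$.

(3) Define $\varphi(Y)=f(Y)-f(S)+\frac\lambda2|Y\setminus S|$. Put $Y\leftarrow X$, $\beta_-\leftarrow-3\lambda m/2$, and $\beta_+\leftarrow-\lambda m/2$. While $\beta_+-\beta_->\lambda/2$, do the following:

- (i) Put $\beta\leftarrow(\beta_-+\beta_+)/2$ and test whether $\varphi<\beta$ somewhere on $[S,X]$.
- (ii) If so, let $Y$ be the witness and put $\beta_+\leftarrow\beta$. Otherwise put $\beta_-\leftarrow\beta$.

(4) Put $S\leftarrow Y$ and go to (1).

---

**Theorem 3.** *If $|Z^*|\le k$, where $k\ge1$, then Algorithm Ratio returns $Z^*$ after $O(k\log(2+\frac{\log M}{k}))$ queries to the separation oracle.*

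PROOF: Consider a round that begins with $S\subset Z^*$. Since $\rho(S)\le2\lambda$, we have
$$\varphi(Y)\ge-\tfrac32\lambda|Y\setminus S|\qquad(\forall Y\in[S,X]). \tag{3}$$
Also $\varphi(X)<-\lambda m/2$. Hence Step (3) maintains $\beta_-\le\min_{[S,X]}\varphi\le\varphi(Y)<\beta_+$.

At the end of that step, every $Y'\in[S,Y]$ other than $Y$ satisfies
$$f(Y')-f(Y)=\varphi(Y')-\varphi(Y)+\tfrac\lambda2|Y\setminus Y'|>0.$$
Thus $Y\subseteq Z^*$ by Lemma 1. Moreover, (3) and $\varphi(Y)<-\lambda m/2$ give $|Y\setminus S|>m/3$. So the algorithm is correct, it has at most $k$ such rounds, and Step (3) takes $O(k)$ tests in total.

It remains to count Step (2). For $X'\supset Y$ we have
$$f(Y)-f(X')\le f(S)-f(X')\le\rho(S)|X'\setminus S|\le\rho(S)(1+|Y\setminus S|)\,|X'\setminus Y|.$$
Hence $e$ rises by at most $|Y\setminus S|$ from one round to the next, and these rises sum to at most $k$. Since $1/k\le\rho(S)\le2M$, the absolute changes $\Delta$ of $e$ sum to $O(k+\log M)$. A search takes $O(\log(2+\Delta))$ tests, and concavity of the logarithm gives the bound. $\square$

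## 4. Locks and Adversaries

From now on algorithms are deterministic. We drop the condition $f(\emptyset)=0$, which changes the complexity by at most one evaluation. The next lemma is a weighted variant of the building block in [2, Lemma 3.2].

**Lemma 4.** *Let $a,b\in W$ be distinct, and let $G$ be submodular on $W\setminus\{a,b\}$ with $0\le G<\ell$. Let $w\in\mathbb R_{\ge0}^W$ satisfy $|G(X\cup\{v\})-G(X)|\le w(v)$ for all $X$ and $v$. Then*
$$L(X)=\chi(a\notin X)\big(\ell+w(X)\big)+\chi(b\in X)\big(\ell+w(W\setminus X)\big)+\chi(a\in X,\,b\notin X)\,G(X\setminus\{a,b\}) \tag{4}$$
*is submodular on $W$, and $0\le L\le2\ell+w(W)$. Its minimizers are the sets $Y\cup\{a\}$ such that $Y$ minimizes $G$.*

PROOF: We check the second differences. For each fixed value of $X\cap\{a,b\}$ the function is submodular in the other elements.

For $v\ne a,b$, the marginal value of $v$ is $w(v)$ if neither $a$ nor $b$ is present. It lies in $[-w(v),w(v)]$ if exactly one is present, and it is $-w(v)$ if both are. So it does not increase when $a$ or $b$ is added.

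Finally, for $X\subseteq W\setminus\{a,b\}$,
$$L(X\cup\{a\})+L(X\cup\{b\})-L(X)-L(X\cup\{a,b\})=G(X)+w(a)+w(b)\ge0.$$
The other assertions are immediate from (4). $\square$

We write $L=L_{a,b}(G)$ and call it a *lock* with *keys* $a$ and $b$. Unless stated otherwise we take $w\equiv\ell$, so that $L<(n+3)\ell$.

Our adversaries work in stages. They keep disjoint sets $K^+$ and $K^-$, initially empty. Put $W=V\setminus(K^+\cup K^-)$ and $\mathcal I=[K^+,V\setminus K^-]$. At the start of a stage, $f$ has been fixed outside $\mathcal I$, and
$$f(X)=s(X)+F(X\cap W)\qquad(X\in\mathcal I).$$
Here $s$ is fixed, initially zero, and $F$ is an integer-valued submodular function still to be chosen within a prescribed range. The stage chooses
$$F=d+L(G+c), \tag{5}$$
where $d$ is submodular, $c\ge0$ is a constant, and $L$ is one lock or two nested locks. The function $G$ becomes the $F$ of the next stage. The first key of each lock joins $K^+$, the second joins $K^-$, and $s$ becomes $s+d+c$. By (4), the values outside the new $\mathcal I$ do not involve $G$.

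When the algorithm outputs a set $Z$, the adversary closes the current stage and picks an element $z\in W$. The last $F$ is defined to be 1 on the sets that agree with $Z$ at $z$, and 0 on the others. The resulting $f$ is submodular by Lemma 4.

**Lemma 5.** *Suppose that the final sets $K^+$ and $K^+\cup\{z\}$ both minimize the function $d$ of every stage. Then one of them minimizes $f$, and $Z$ does not.*

PROOF: Let $Z_0$ be the one that disagrees with $Z$ at $z$. It minimizes the last $F$, and $Z$ does not. By Lemma 4 this property passes from $G$ to $L(G+c)$. It then passes to (5), because $Z_0$ also minimizes $d$. $\square$

Evaluations outside $\mathcal I$, and tests with a witness outside $\mathcal I$, are answered from the fixed values. The interval of any other test may be intersected with $\mathcal I$. We therefore consider only queries within $\mathcal I$.

During a stage the keys are not yet identified. They are confined to one or two shrinking sets called *atoms*. A set is *plain* if it contains or avoids each atom, and a plain set stays plain as the atoms shrink. A *completion* is any function $f$ that the adversary's rules can still produce.

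In each construction below, all completions agree on the plain sets. An evaluation at $X$ is thus answered after replacing each atom $C$ by the larger of $C\cap X$ and $C\setminus X$. Only tests will need further discussion.

## 5. A Lower Bound for Functions with Large Values

**Theorem 6.** *Fix $0<\varepsilon\le1$ and let $\log M\ge n^{1+\varepsilon}$. Suppose that a deterministic SFM algorithm makes at most $N$ queries to the separation oracle, of which at most $N_1$ are tests that are not centered. Then*
$$N(n+N_1)=\Omega(n^2\log n).$$

This section is devoted to the proof. We may assume that $n$ is large and $N_1\le N\le n\log n$. Let $q$ be the largest integer such that $p=2\cdot16^q\le n^{\varepsilon/2}$, so that $q=\Theta(\log n)$. Put
$$D=\max\{1,\lceil8N_1/n\rceil\},\qquad Q=4(n+3)^2n^p.$$
The function $F$ of the $r$th stage will take values in $[0,2Q^{n-r})$. This is admissible, since $n\log Q=O(n^{1+\varepsilon/2}\log n)$.

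**Hubs and shields.** The adversary keeps a set $H\subseteq W$ of $p$ *hubs* and a family of weighted arcs called *shields*, initially empty. A shield is *live* if its head is not in $K^+$. An element of $W\setminus H$ is *fresh* if it meets no live shield. The following will hold at the start of every stage.

- (a) On $\mathcal I$, the function $s$ is a constant plus the cut function of the live shields.
- (b) The live shields form disjoint stars directed toward their centers. Each center lies in $H\cup K^-$ and has at most $D$ leaves. No hub is a leaf.
- (c) The weight of each shield exceeds all values of the current $F$.

A hub that becomes a key is replaced in $H$ by a fresh element. If some hub $a$ has $D$ leaves, the adversary runs a stage without queries, with $F=L_{a,b}(G)$ for a fresh $b$. This makes the leaves of $a$ fresh again. Otherwise it runs a main stage, which answers $q$ queries.

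**A main stage.** The atoms are $C_1$ and $C_2$. Initially $C_1=H$, and $C_2$ consists of $p$ fresh elements. There will be four distinct keys,
$$a,b'\in C_1,\qquad a',b\in C_2.$$
Let $[0,\ell)$ be the range prescribed for $G$, and put $\sigma_i=n^i(n+3)^2\ell$. The function $I=L_{a,b}(L_{a',b'}(G))$ takes values in $[0,\sigma_0)$. We shall have
$$F(X)=\sigma_p-g+g\,\chi(a\notin X)+g\,\chi(b\in X)+\mathrm{cut}(X)+I(X), \tag{6}$$
where $0<g\le\sigma_p$ is chosen at the end of the stage.

The term $\mathrm{cut}$ is the cut function of the arcs of this stage. *Forward* arcs go from the initial $C_1$ to the initial $C_2$ and will have total weight $g$. *Backward* arcs, which include the new shields, go the other way and will have total weight $\sigma_p-g$. Hence $0\le F<4\sigma_p=Q\ell$.

Arcs are placed gradually, always between the atoms as they stand when the query arrives. An end of an arc may be specified as one of the unidentified keys. The *reserve* $R$ is $\sigma_p$ minus the weight of the shields placed so far in this stage. The adversary keeps a shrinking window of integers $[i,j]$, initially $[0,p]$, such that
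$$R\ge\sigma_j,\qquad\text{the arcs placed so far, other than shields, weigh at most }\sigma_i\text{ in total}. \tag{7}$$

To close the stage, it chooses the keys in their atoms and puts $g=\sigma_i$. It then adds arcs $(b',a')$ and $(b,a)$ that bring the two totals to $g$ and $\sigma_p-g$. Their weights are nonnegative by (7), provided $j>i$. Every arc other than a shield will have its head in $\{a,a'\}$ or its tail in $\{b,b'\}$, so (a) is preserved.

We check that all completions agree on a plain set $X$. Put $\xi_1=\chi(C_1\subseteq X)$ and $\xi_2=\chi(C_2\subseteq X)$. These determine which keys lie in $X$, and hence which of the placed arcs are cut. They also determine whether the forward and backward arcs still to be placed are cut. The coefficient of $g$ in (6) is therefore
$$-1+(1-\xi_1)+\xi_2+\xi_1(1-\xi_2)-\xi_2(1-\xi_1)=0.$$
Moreover, $I(X)$ does not involve $G$, since $X$ contains both or neither of $a$ and $b'$.

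**Answering a test.** Consider $\mathrm{Test}(S,T,x,t)$. On $[S,T]$, let $h$ be $s-x$ plus the cut function of the shields placed earlier in this stage. Put
$$\mu=\min h,\qquad\tau=t-\mu-\sigma_p,\qquad y(v)=\min_{X\ni v}h(X)-\min_{X\not\ni v}h(X),$$
where an empty minimum is $+\infty$.

The function $h$ is a sum of functions on the components of the graph of live shields, and each component contains at most one element of $C_1\cup C_2$. To *switch* $v$ in $X$ means to reverse the membership of $v$ and to choose the rest of its component so as to minimize $h$. This changes $h$ by at most $y(v)$ if $v$ is added, and by at most $-y(v)$ if it is removed.

The adversary proceeds in three steps.

1. Put $m=\lfloor(j-i)/4\rfloor$. The numbers $\sigma_{i+m},\sigma_{i+2m},\sigma_{i+3m}$ divide $[0,\infty]$ into four ranges. Keep at least an eighth of each atom, on which $y$ has constant sign and $|y|$ lies in a single range. One range is used by neither atom nor by $|\tau|$. It gives a subwindow $[i',j']$ of length $m$ such that $|\tau|\notin(\sigma_{i'},\sigma_{j'})$ and each atom is of one of three types:
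$$\textit{in}:\ y\le-\sigma_{j'},\qquad\textit{out}:\ y\ge\sigma_{j'},\qquad\textit{free}:\ |y|\le\sigma_{i'}.$$
Denote the atoms at this point by $C_1^\circ$ and $C_2^\circ$.

2. Put $\gamma=\sigma_{i'+1}$ and place the following arcs.
   - Remove elements $v_1$ from $C_1$ and $v_2$ from $C_2$, and place $(v_1,a')$ and $(b',v_2)$, each of weight $\gamma$.
   - If $x\ne\mathbf 0$, remove further elements $u_1$ from $C_1$ and $u_2$ from $C_2$, and place a shield $(u_2,u_1)$ of weight $R-\sigma_{j'-1}$.
   - Place $(b,v)$ for all $v\in C_1$ and $(v,a)$ for all $v\in C_2$, each of weight $2\gamma$.

   The new window is $[i'+2,j'-1]$.

3. Return a plain witness if there is one. Otherwise report that there is no witness.

The first two arcs create improving plain sets. The shield limits the effect of what is still undecided, and the last arcs keep a free atom together.

Condition (7) is preserved, since $\sigma_i+(4p+2)\gamma\le\sigma_{i'+2}$. A shield joins a fresh element to a hub and removes both from the atoms, which preserves (b). Its weight is at least $\sigma_0>\ell$, which preserves (c).

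An atom of size $u$ retains at least $u/8-2$ elements, and a window of length $u$ retains length $\lfloor u/4\rfloor-3$. Both are at least $u/16$ when $u\ge32$. So after $q$ queries the sizes and the length are still at least 2, and the stage can be closed.

**Lemma 7.** *In every completion, if the test has a witness, then it has a plain witness.*

PROOF: *Case 1: some atom is free, $C_1$ is not out, and $C_2$ is not in.*

Let $X$ minimize $h$ subject to the following condition: $X\cap(C_1^\circ\cup C_2^\circ)$ equals $C_1^\circ\setminus\{v_1\}$ if $C_1$ is free, and equals $C_1^\circ\cup\{v_2\}$ otherwise. Then $X$ is plain and $h(X)\le\mu+2p\sigma_{i'}$.

We have $a,b'\in X$ and $a',b\notin X$. Thus $X$ leaves a forward arc of weight $\gamma$ uncut, and it cuts no backward arc except those counted in $h$. By (6),
$$f(X)-x(X)\le\mu+2p\sigma_{i'}+\sigma_p-\gamma+\sigma_0<\mu+\sigma_p-\sigma_{i'}.$$
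If $X$ is not a witness, then $\tau<-\sigma_{i'}$, and hence $\tau\le-\sigma_{j'}\le-g$. In that event $f-x\ge\mu+\sigma_p-g\ge t$ throughout $[S,T]$, so no witness exists.

*Case 2: all other combinations.*

Let $X$ minimize $f-x$ over $[S,T]$. We show that $X$ is plain. Let $E$ be $F$ minus the cut function of the shields placed in this stage up to and including the present test.

Suppose that $v$ lies in an atom that is not free. We claim that $|y(v)|>\max E-\min E$.

- If $x\ne\mathbf 0$, the reserve is now $R=\sigma_{j'-1}$, and $\max E-\min E\le2g+R+\sigma_0\le4R<\sigma_{j'}$.
- If $x=\mathbf 0$, the nonzero number $|y(v)|$ is infinite or is a sum of weights of shields from earlier stages. The claim follows from (c) and $0\le E\le F$.

Switching $v$ does not affect the new shield. Hence $X$ contains every atom that is in and avoids every atom that is out.

Two combinations remain. First let $C_1$ be free and $C_2$ be in, and suppose that $v\in C_1\setminus X$. Switching $v$ raises $h$ by at most $\sigma_{i'}$ and $I$ by at most $\sigma_0$. It does not raise the indicator terms in (6), and the other elements of the component of $v$ meet no arc of this stage.

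Since $C_2\subseteq X$, any newly cut arc of this stage is one of the arcs $(b',v_2)$ placed so far. These weigh at most $\sigma_i+\gamma$ in total. On the other hand, the arc $(b,v)$ of weight $2\gamma$ is no longer cut. So $f-x$ changes by at most $3\sigma_{i'}-\gamma<0$, a contradiction.

Now let $C_1$ be out and $C_2$ be free, and suppose that $v\in C_2\cap X$. The same estimate applies to the removal of $v$, with the arcs $(v_1,a')$ in place of $(b',v_2)$ and with $(v,a)$ in place of $(b,v)$. $\square$

PROOF OF THEOREM 6: There are at most $N/q+1$ main stages. Each uses four keys and permanently loses the fewer than $D$ leaves of $b'$. At most $N_1$ shields are placed, so there are at most $N_1/D\le n/8$ other stages, each using two keys. The hubs and their leaves number at most $p(D+1)=o(n)$.

Suppose that $(N/q+1)(D+3)\le n/2$. Then at least $n/4-o(n)$ elements are fresh at the start of every stage, so the adversary can answer all queries. By Lemma 7 its answers are true for the final $f$.

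Choose $z$ fresh. The tail of a shield can join $K^+$, or be chosen as $z$, only after the head has joined $K^+$. Hence $K^+$ and $K^+\cup\{z\}$ cut no arc of any stage. The indicator terms in (6) also vanish on these sets. Lemma 5 now shows that the output is wrong.

Therefore $(N/q+1)(D+3)>n/2$. Since $D+3\le4+8N_1/n=O(\log n)$, this gives $N(n+N_1)\ge qn^2/32$ for large $n$. $\square$

Taking $N_1=0$ and $N_1=N$, and recalling Theorem 2, we obtain the following.

**Corollary 8.** *Let $\log M\ge n^{1+\varepsilon}$ for a fixed $\varepsilon>0$. The deterministic query complexity of SFM is $\Theta(n\log n)$ for the centered oracle and $\Omega(n\sqrt{\log n})$ for the separation oracle.*

## 6. Dependence on the Function Values

In this section $s$ is always modular up to a constant, so it can be absorbed into $x$ and $t$. Since the range of $F$ is prescribed, the interval of a test can also be absorbed, by giving $x$ entries of large absolute value. Thus a test asks for $X\subseteq W$ with $F(X)-x(X)<t$. Each stage has one atom $C$, which contains both keys.

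**Theorem 9.** *Let $2\le k\le n$ and $m=\min\{n,\log M\}$. A deterministic algorithm that minimizes every $f$ with $|f|\le M$ and $|Z^*|\le k$ needs $\Omega(k\log(1+m/k))$ queries to the separation oracle.*

PROOF: We may assume $m\ge144$. Put $r=\min\{k-1,\lfloor m/144\rfloor\}$. Let $q\ge1$ be the largest integer such that $p=2\cdot6^q$ satisfies $rp^2\le m$. Then $rq=\Omega(k\log(1+m/k))$. We construct $r$ stages that answer $q$ queries each.

Choose disjoint $p$-element sets $P_1,\dots,P_r$ and a further singleton $P_{r+1}=\{z\}$. Put $Q=12p(6p)^p$ and $\ell_i=2Q^{r+1-i}$. Then $\log\ell_1\le rp^2\le\log M$.

The function $F$ of stage $i$ will take values in $[0,\ell_i)$ and depend only on $P_i\cup\dots\cup P_{r+1}$. Its marginal values on $P_j$ will be at most $\ell_j$ in absolute value.

In stage $i$ we apply Lemma 4 with $\ell=\ell_{i+1}$, with $w=\ell_j$ on $P_j$ for $j>i$, and with $w=0$ elsewhere. The lock is bounded by $\delta=4p\ell$. Put $\Lambda=\delta(6p)^p$ and
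$$F(X)=\Lambda-g+g\,\chi(a\notin X)+(g-\gamma(U))\chi(b\in X)+\gamma(U\cap X)+L_{a,b}(G)(X).$$
Here $U\subseteq P_i\setminus C$ is a growing set with positive weights $\gamma$, and $g$ is finally chosen from a shrinking set $J$. Initially
$$C=P_i,\qquad U=\emptyset,\qquad J=\{\delta(6p)^e\mid0\le e<p\}.$$
We maintain $\gamma(U)\le\min J$. Consequently
$$\Lambda-g\le F\le\Lambda+g+\delta<\ell_i, \tag{8}$$
and the required bounds on marginal values follow from (4) and (8).

If $X\cap C=\emptyset$, then $F(X)=\Lambda+\gamma(U\cap X)+\ell+w(X)$. If $C\subseteq X$, then $F(X)=\Lambda-\gamma(U\setminus X)+\ell+w(W\setminus X)$. Later elements of $U$ are taken from $C$, so all completions agree on plain sets.

Given a test, let $\theta$ be the lower median of $J$ and put $\mu=\max_Xx(X)$. Replace $C$ by the largest of its three parts on which $x>3\theta$, $x<-3\theta$, and $|x|\le3\theta$.

- In the first two cases, keep the candidates $g\le\theta$. By (8) the values of $F$ differ by at most $3\theta$. So any witness remains a witness after adding all of $C$ or removing all of $C$, respectively. We answer according to the plain sets.
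- In the third case, if $t\le\Lambda-\theta-\mu$, keep the candidates $g\le\theta$. By (8) there is no witness.
- Otherwise keep the candidates $g>\theta$. Take $Y$ with $x(Y)=\mu$ and any $v\in C$, and put $X=(Y\cup C)\setminus\{v\}$. Move $v$ from $C$ to $U$ with $\gamma(v)=(3p+2)\theta$. Then
$$F(X)-x(X)\le\Lambda-\gamma(v)+\delta-\mu+3p\theta\le\Lambda-\theta-\mu<t,$$
so we return $X$. Also $\gamma(U)\le(3p+3)\theta\le\min J$.

Each query reduces $|C|$ and $|J|$ by a factor of at most 6, so the stage answers $q$ queries. Lemma 5 applies and also gives $|Z^*|\le r+1\le k$. $\square$

Suppose that $\log M\le n$. With $k=n$, Theorem 9 shows that binary search as in [6] is optimal among deterministic algorithms, even for the separation oracle. For general $k\ge2$, the better of that search and Algorithm Ratio attains the lower bound. The complexity for the separation oracle is thus $\Theta(k\log(1+\frac{\log M}{k}))$.

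We finally turn to tests without witnesses.

**Theorem 10.** *For every $M\ge2$, the deterministic query complexity of SFM for the decision oracle is $\Theta(n+\min\{n\log n,\log M\})$.*

PROOF: Binary search finds the minimum value by $O(\log M)$ tests. We can then decide for each element in turn, by one test, whether some minimizer in the current interval avoids it. Together with Theorem 2 this gives the upper bound.

The submodular function $\chi(Y\not\subseteq X)+\chi(X\not\subseteq Y)$ of $X$, used by Harvey [8], has the unique minimizer $Y$. On these $2^n$ functions each query has at most three possible answers. Hence $\Omega(n)$ queries are necessary, and we may assume $\log M\ge n$.

Let $[0,\ell)$ be the range prescribed for $G$. A stage takes $F=L_{a,b}(G+c)$, with $n\ell$ in the role of $\ell$ in Lemma 4. The constant $c$ is finally chosen from a shrinking set $J$. Initially $C=W$ and $J=\{0,\ell,\dots,(n-1)\ell\}$.

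For each of the four values of $X\cap\{a,b\}$, the function $F$ has the form $\alpha+\beta|X|$ with $\beta\in\{n\ell,0,-n\ell\}$, plus the term $G+c$ when that value is $\{a\}$.

Given a test, keep at least a quarter of $C$ on which $x-\beta$ has constant sign for each of the three values of $\beta$. Now treat the four values of $X\cap\{a,b\}$ in turn. For each one, the minimum of $\alpha+\beta|X|-x(X)$ is a constant plus the sum of $|x(v)-\beta|$ over certain of the two keys $v$. Neither the constant nor which of the two keys occur depends on their location in $C$. Let $\mu$ be the result of replacing each such term by the median $\eta$ of $|x-\beta|$ over $C$.

- For the three values other than $\{a\}$, keep the elements with $|x-\beta|\le\eta$ if $\mu<t$, and those with $|x-\beta|\ge\eta$ otherwise.
- For the value $\{a\}$, let $\theta$ be the upper median of $J$. If $\mu+\theta\ge t$, keep the elements with $|x-\beta|\ge\eta$ and the candidates $c\ge\theta$. Otherwise keep the elements with $|x-\beta|\le\eta$ and the candidates $c<\theta$, for which $G+c<\theta$.

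After this, all completions agree on whether a witness exists. Both $|C|$ and $|J|$ have shrunk by a factor of at most 64.

As long as $|W|\ge n/2$, a stage therefore answers $\lfloor\log_{64}(n/4)\rfloor$ queries. It uses two elements and multiplies the range by $n(n+3)$. We can run
$$\min\left\{\left\lfloor\frac n4\right\rfloor,\ \left\lfloor\frac{\log M-1}{\log(n(n+3))}\right\rfloor\right\}$$
stages, and Lemma 5 with $d=0$ finishes the proof. $\square$

## 7. Concluding Remarks

Theorems 3 and 10 show that violated sets help deterministic algorithms even when the function values are large. For $M=n^n$, the separation oracle needs $O(n\log\log n)$ queries, whereas the decision oracle needs $\Theta(n\log n)$.

Our bounds count queries and do not improve the running time of SFM from evaluations alone. They leave two gaps. For the centered oracle we have not determined the complexity when $\log M$ is superlinear in $n$ but at most $n^{1+o(1)}$. For the separation oracle with unrestricted $M$, the complexity lies between $n\sqrt{\log n}$ and $n\log n$. The loss in Theorem 6 comes from the leaves of the key $b'$, which can never be used again. Finally, our adversaries rely on the algorithm being deterministic, and they give no lower bounds for randomized algorithms.
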